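# Three ways to cut a cycle: the metric two-to-one assignment problem revisited

Claude

*Autonomous unpublished manuscript*

**Abstract** Goossens, Polyakovskiy, Spieksma and Woeginger studied the two-to-one assignment problem with decomposable costs that obey the triangle inequality. They proved that the better of two heuristics is a 4/3-approximation, and that unfavorable tie-breaking attains this ratio. We give a simpler proof, in which neither heuristic is analyzed on its own. The edges that the two heuristics compute form cycles, and deleting every third edge gives the bound. A nine-point instance shows tightness. We also give a shorter proof that the problem is APX-hard.

**Keywords** Assignment problem · Triangle inequality · Cycle cover · Approximation

## 1 Introduction

An instance of the two-to-one assignment problem 2-1-AP consists of a set $R$ of $2n$ red points, a set $G$ of $n$ green points, and a cost $c_{ijk}$ for every *triangle*, by which we mean two distinct red points $i,j$ together with a green point $k$. A *solution* is a partition of $R\cup G$ into $n$ triangles. We seek a solution of minimum total cost, and write $\mathrm{OPT}(I)$ for this minimum on instance $I$.

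Goossens et al. (2012) introduced 2-1-AP as a problem intermediate between axial three-index assignment (3AP) and three-dimensional matching. They describe applications to the refueling of satellites, the pairing of chromosomes, and the scheduling of sports competitions. Their results concern the special case $\Delta$-DECOM, in which a triangle costs its perimeter,

$$c_{ijk}=d_{ij}+d_{ik}+d_{jk}, \tag{1}$$

with respect to non-negative symmetric distances that satisfy

$$d_{ij}\le d_{ik}+d_{jk}\qquad\text{for all } i,j,k\in R\cup G. \tag{2}$$

We briefly review the relevant earlier work. Crama and Spieksma (1992) obtained a 4/3-approximation for 3AP under (1) and (2). The main theorem of Goossens et al. (2012, Theorem 3.4) achieves this ratio for $\Delta$-DECOM. Their algorithm COMB returns the better of a transportation heuristic TP and a match-and-assign heuristic MA. To analyze it, they superimpose the matching of MA on an optimal solution and prove a lemma that splits $R$ into two halves compatible with both. They derive two symmetric bounds on MA and add these to a separate bound on TP.

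Bei and Zhang (2018) and Luo and Spieksma (2020) study related heuristics for car-sharing, with other cost functions. The argument closest to ours is the proof of Lemma 2 of Luo and Spieksma. It forms green-red-red cycles from the matching of MA and the red-green edges of a given solution, and reads off two candidate assignments for MA. That lemma is applied to an optimal solution, and the transportation heuristic is again bounded separately.

We borrow two further ideas. Goemans and Williamson (1995) cut cycles into paths by deleting every $k$th edge. Lenstra et al. (1990) use dummy jobs to occupy all but one of the triples that share an element of a three-dimensional matching instance.

### 1.1 Our results

We reprove both principal results of Goossens et al. (2012).

- COMB is a polynomial time 4/3-approximation algorithm for $\Delta$-DECOM however ties are broken, and the ratio is attained for suitable tie-breaking (Sect. 3). This is the main theorem.
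- $\Delta$-DECOM is APX-hard, even with distances 1 and 2 (Sect. 2).

The new step in the main proof is to superimpose the two heuristics *on each other*. The resulting cycles can be cut into two-edge paths in three ways. One way is the output of TP, and the other two are candidates for MA. A single estimate therefore covers both heuristics, and the ratio appears as $2\cdot\frac23$: we keep at most two thirds of the length, and closing the paths into triangles at most doubles it.

Table 1 compares the proofs. Sections 2 and 3 can be read independently.

**Table 1** Ingredients of the original proofs and of ours

| | Goossens et al. (2012) | This paper |
|---|---|---|
| Ratio 4/3 | Partition lemma and three estimates, then their sum | One cut and one estimate |
| Role of an optimal solution | Lower bounds, the partition, the comparison solutions | One lower bound |
| Tight instance | Twelve points | Nine points |
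| APX-hardness | Gadgets, a count of damaged points, hardness of perfect instances (Petrank 1994) | An exact formula for the optimum, hardness of bounded instances (Kann 1991) |

## 2 APX-hardness of $\Delta$-DECOM

We reduce from the following problem, which is APX-hard by a theorem of Kann (1991).

> **Problem:** MAX-3DM-B
>
> **Instance:** Disjoint finite sets $X,Y,Z$ and a set $T\subseteq X\times Y\times Z$ of triples, with no element in more than three triples.
>
> **Goal:** Find a largest *matching*, that is, a largest set of pairwise disjoint triples of $T$.

Let $\nu$ be the size of a largest matching. Each triple meets at most six others, so a greedy choice shows that $|T|\le 7\nu$. After discarding unused elements and then padding the smaller sets with new unused elements, we may assume that $|X|=|Y|=|Z|=q\le |T|$.

We construct an instance $I$ of $\Delta$-DECOM. For $x\in X$, let $T_x$ be the set of triples containing $x$. The *cluster* of $x$ has $|T_x|+1$ green points, namely $x$ and the members of $T_x$, and $2|T_x|$ red points, called *dummies*. The elements of $Y\cup Z$ are further red points. Thus there are $n=|T|+q$ green points and $2n$ red points. Two distinct points are at distance 1 if

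- they lie in the same cluster, or
- one is a triple $(x,y,z)\in T$ and the other is $y$ or $z$, or
- one lies in $Y$ and the other in $X\cup Z$.

All other pairs are at distance 2, so (2) holds. Call a triangle *good* if it costs 3. Every other triangle costs at least 4.

**Observation 2.1** *A good triangle either lies inside a cluster, or has the form $\{t,y,z\}$ with $t=(x,y,z)\in T$.*

*Proof* A good triangle that contains a dummy lies in the cluster of that dummy. In any other good triangle, the red points are some $y\in Y$ and some $z\in Z$. A green point at distance 1 from both is a triple containing both. □

**Lemma 2.2** *A matching of size $m$ yields a solution of cost $3n+q-m$. Conversely, a solution of cost $3n+b$ yields, in polynomial time, a matching of size at least $q-b$.*

*Proof* Given a matching, take the good triangle $\{t,y,z\}$ for each of its triples $t=(x,y,z)$. Group the uncovered elements arbitrarily into $q-m$ triangles with one point from each of $X$, $Y$ and $Z$. These cost 4 each. We have now used exactly one green point of each cluster, so the rest of each cluster splits into good triangles.

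Conversely, a solution of cost $3n+b$ has at most $b$ triangles that are not good, and each has just one green point. Hence at least $q-b$ clusters have all their green points in good triangles. A cluster has more green points than its dummies can serve. By Observation 2.1, each of these clusters therefore contains a triple $t=(x,y,z)$ whose triangle is $\{t,y,z\}$. Choose one such triple per cluster. The chosen triples differ in $x$ because their clusters differ, and in $y$ and $z$ because their triangles are disjoint. □

Lemma 2.2 gives

$$\mathrm{OPT}(I)=3n+q-\nu\le 7|T|\le 49\nu .$$

It also turns a solution of cost at most $(1+\varepsilon)\,\mathrm{OPT}(I)$ into a matching of size at least $\nu-\varepsilon\,\mathrm{OPT}(I)\ge(1-49\varepsilon)\nu$. So the reduction preserves approximation, and we obtain the following.

**Theorem 2.3** (Goossens et al. 2012) *Problem $\Delta$-DECOM is APX-hard, even if all distances between distinct points are 1 or 2.*

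## 3 Approximation results for $\Delta$-DECOM

Fix an instance $I$ of $\Delta$-DECOM. We view pairs of points as edges, and write $d(E)$ for the total length of an edge set $E$.

### 3.1 The heuristics

The three heuristics of Goossens et al. (2012) are as follows.

- **TP** finds a shortest set $F$ of red-green edges that meets every red point once and every green point twice. It groups each green point with its two neighbors in $F$.
- **MA** finds a shortest perfect matching $M$ on $R$. It returns a cheapest solution among those whose red pairs are the edges of $M$.
- **COMB** runs both and returns the cheaper solution.

Finding $F$ is a transportation problem, finding $M$ is a weighted matching problem, and the second stage of MA is an assignment problem between $M$ and $G$. All three can be solved in polynomial time (Schrijver 2003). Ties may be broken arbitrarily. We write $\mathrm{TP}(I)$, $\mathrm{MA}(I)$ and $\mathrm{COMB}(I)$ for the resulting costs.

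### 3.2 Analysis of the combined heuristic

In an optimal solution, the red-red sides of the triangles are a feasible choice for $M$, and the red-green sides are a feasible choice for $F$. Hence

$$d(M\cup F)\le \mathrm{OPT}(I). \tag{3}$$

In $M\cup F$, each green point has two red neighbors, and each red point has one neighbor of each color. So $M\cup F$ consists of disjoint cycles that cover all points, and along each cycle the colors repeat as green, red, red. Orient each cycle. The edges fall into three classes,

$$\text{green}\to\text{red},\qquad \text{red}\to\text{red},\qquad \text{red}\to\text{green},$$

and each class consists of every third edge of every cycle.

Delete a class of largest total length. This leaves $n$ disjoint two-edge paths, of total length at most $\frac23\, d(M\cup F)$. Each path has one green and two red points, so the paths define a solution $S$. By (2), each triangle of $S$ costs at most twice the length of its path.

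If the deleted class is $M$, then $S$ is the output of TP. Otherwise all of $M$ survives, and $S$ is one of the solutions over which MA minimizes. In either case,

$$\mathrm{COMB}(I)\;\le\;\mathrm{cost}(S)\;\le\;2\cdot\tfrac23\, d(M\cup F)\;\le\;\tfrac43\,\mathrm{OPT}(I). \tag{4}$$

This proves the upper bound.

For a tight instance, take the points $0,1,\dots,8$, of which $0,3,6$ are green. Give length 1 to the edges of the cycle $0,1,\dots,8,0$ and to the sides of the triangles

$$\{0,1,5\},\qquad\{3,4,8\},\qquad\{6,7,2\}.$$

Give length 2 to all other edges. Then (2) holds, and the three displayed triangles form an optimal solution, of cost 9.

All edges of the cycle have the least possible length, so the heuristics may choose $M\cup F$ to be this cycle. Thus $M=\{\{1,2\},\{4,5\},\{7,8\}\}$. The points at distance 1 from $0$ are $1$, $5$ and $8$, and no two of them are paired in $M$. So the triangle of MA through $0$ costs at least 4. The triangle of TP through $0$ is $\{8,0,1\}$, which costs 4. Adding 3 modulo 9 preserves the instance, $M$ and $F$, so the same holds at the other two green points. Hence $\mathrm{COMB}(I)\ge 12$, and equality holds throughout (4). We have proved the main theorem.

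**Theorem 3.1** (Goossens et al. 2012) *On every instance $I$ of $\Delta$-DECOM, and however ties are broken, the polynomial time heuristic COMB satisfies $\mathrm{COMB}(I)\le\frac43\,\mathrm{OPT}(I)$. On an instance with nine points, suitable tie-breaking gives $\mathrm{COMB}(I)=12=\frac43\,\mathrm{OPT}(I)$.*

The original tight instance also relies on tie-breaking, and this is unavoidable when $\mathrm{OPT}(I)>0$. Indeed, equality throughout (4) forces equality in (3). The red-green sides of an optimal solution are then a shortest choice for $F$, and with that choice TP is optimal.

### 3.3 Two by-products

The solution $S$ was built from $M$ and $F$ alone. The second stage of MA can therefore be dropped without weakening the guarantee.

**Corollary 3.2** *For $\Delta$-DECOM, a solution of cost at most $\frac43\,d(M\cup F)\le\frac43\,\mathrm{OPT}(I)$ can be found by solving one matching problem and one transportation problem, followed by $O(n)$ further operations.*

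The known guarantees for the individual heuristics can be read from the same cycles. Deleting $M$ gives $\mathrm{TP}(I)\le 2\,d(F)$. Deleting the longer of the other two classes gives $\mathrm{MA}(I)\le 2\,d(M)+d(F)$. By (2), the red pairs chosen by TP form a perfect matching of length at most $d(F)$. Thus $d(M)\le d(F)$, and so $2\,d(M)+d(F)\le\frac32\,d(M\cup F)$. With (3), this gives the following.

**Corollary 3.3** (Goossens et al. 2012) *Every instance $I$ of $\Delta$-DECOM satisfies $\mathrm{TP}(I)\le 2\,\mathrm{OPT}(I)$ and $\mathrm{MA}(I)\le\frac32\,\mathrm{OPT}(I)$.*

## 4 Conclusion

The proof rests on a relaxation. A solution is a cover of the points by green-red-red cycles of three edges each. If longer cycles with this color pattern are allowed, then $M\cup F$ is a shortest cover, and cutting it back into triangles loses a factor of at most 4/3.

The same reasoning applies to 3AP under (1) and (2), where each triangle has one point from each of three $n$-element sets. Take a shortest perfect matching between every two of the sets. Their union consists of cycles that visit the three sets in rotation, and deleting the longest of the three matchings recovers the ratio 4/3 of Crama and Spieksma (1992).

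Our argument does not answer the following two questions of Goossens et al. (2012):

- Does $\Delta$-DECOM admit a polynomial time approximation ratio below 4/3?
- Which tight constant ratios can be achieved in the metric problem whose groups have $p$ green and $q$ red points, for $p,q\ge2$?

## References

Bei X, Zhang S (2018) Algorithms for trip-vehicle assignment in ride-sharing. In: Proceedings of the AAAI Conference on Artificial Intelligence 32(1)

Crama Y, Spieksma FCR (1992) Approximation algorithms for three-dimensional assignment problems with triangle inequalities. Eur J Oper Res 60:273–279

Goemans MX, Williamson DP (1995) A general approximation technique for constrained forest problems. SIAM J Comput 24:296–317

Goossens D, Polyakovskiy S, Spieksma FCR, Woeginger GJ (2012) Between a rock and a hard place: the two-to-one assignment problem. Math Meth Oper Res 76:223–237

Kann V (1991) Maximum bounded 3-dimensional matching is MAX SNP-complete. Inf Process Lett 37:27–35

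Lenstra JK, Shmoys DB, Tardos É (1990) Approximation algorithms for scheduling unrelated parallel machines. Math Program 46:259–271

Luo K, Spieksma FCR (2020) Approximation algorithms for car-sharing problems. arXiv:2007.03057

Petrank E (1994) The hardness of approximation: gap location. Comput Complex 4:133–157

Schrijver A (2003) Combinatorial optimization: polyhedra and efficiency. Springer, Berlin
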